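# How much instability do output masks need for privacy preserving average consensus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Altafini's approach to private average consensus, each agent transmits a memoryless, time-varying function of its own state, called an output mask. The average then remains attractive but is not stable. We ask how large this instability has to be. The graph is fixed, strongly connected, weight-balanced and not complete. The initial states lie in a bounded range, and the mask parameters are drawn independently of each other and of the initial states. Privacy is measured in total variation, relative to what every convergent masked system discloses. For monotone masks, we prove that any nontrivial privacy level forces the system to leave some consensus state by a fixed fraction of the range, with probability bounded below. Without monotonicity there is no such bound. We construct smooth vanishing masks, designed from the Laplacian, which give the exact average and arbitrarily small additional leakage to every passive coalition. From each initial state in the range, with probability arbitrarily close to one, they keep the state arbitrarily close to a straight exponential path to the average. We also show that no private masks remove the instability altogether.

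## 1 Introduction

In privacy preserving average consensus, the agents of a network compute the mean of their initial states while keeping the individual values from each other. Differential privacy against an observer of all messages is incompatible with exact convergence [9]. Exact methods therefore restrict the observer, typically to the signals that some of the agents receive. Some of these methods add transient perturbations to the Laplacian algorithm [8, 10]. Others use extra resources, such as secrets shared by neighbors [6], encrypted exchanges [11], or additional internal states [5, 14].

The output masks of Altafini [1, 2] use no extra states and no extra signals. Each agent replaces its state by a time-varying function of it before transmission. A central conclusion of [1, 2] is that the masked system loses stability. The reason given in [2] is that trajectories confined near the attractor would approximately disclose the initial states. The formal argument, however, starts from an axiom, namely that a mask has no fixed points. It gives no bound on how far the states must move in order to hide anything.

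The scope of this paper is to settle whether this motion can be made small. We show that the answer depends on another axiom of [1], the monotonicity of the mask in the state. Throughout, the mask parameters are random, mutually independent and independent of the initial states. Privacy is required for initial states in $[-\rho,\rho]^n$. On any strongly connected, weight-balanced graph that is not complete, we prove three results.

First, privacy rules out keeping all consensus states as equilibria, whatever the shape of the masks (Proposition 1). Second, with monotone masks, some trajectory that starts at consensus travels a distance of order $\rho$, with probability bounded below (Theorem 1). This order is attained. Third, nonmonotone masks can make the overshoot, its probability and the avoidable leakage all arbitrarily small at once (Theorem 2). To our knowledge, neither such a lower bound nor such a construction was known for output masks.

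Technically, the lower bound rests on the fact that independent monotone masks which nearly preserve consensus have nearly the same time integrals. In the construction, the agents store bits in the low-order digits of their states and use them for a secure computation. Signalling through tiny control actions goes back to Bismut [3] and to Sandell and Athans [12]. The parity computation is a variant of Chaum's [4], and the use of uniform dither is classical [13]. The new difficulty is that the only memory of an agent is the scalar state that has to be steered, and every operation on it is visible to the neighbors.

The construction is an existence result. It uses the whole Laplacian, which is public in [1], together with exact timing and noiseless signals.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm, $e_k$ for the unit vectors and $\mathbf 1$ for the vector of ones. Let $L$ be an irreducible $n\times n$ Laplacian, $n\ge2$, with $L\mathbf 1=L^T\mathbf 1=0$. Its diagonal entries are $d_i$ and its off-diagonal entries are $-a_{ik}$. We have $a_{ik}>0$ exactly when $k$ belongs to the in-neighborhood $\mathcal N_i$, and we then call $k\to i$ an edge. Let $\bar d=\max_i d_i$, and let $\underline a$ be the smallest edge weight.

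The kernels of $L$ and $L^T$ both equal $\mathrm{span}(\mathbf 1)$. Hence the pseudoinverse $Q$ of $L$ satisfies
$$QL=LQ=\Pi:=I-\mathbf 1\mathbf 1^T/n,$$
and there is a constant $\Gamma$ such that
$$\max_{l,l'}|w_l-w_{l'}|\le\Gamma\|Lw\|\qquad\forall\,w\in\mathbb R^n. \tag{1}$$
In particular, $\|w\|\le\Gamma\|Lw\|$ if $w$ has a zero entry.

We use Kamke's comparison theorem [7]. If $f(t,x)$ is $C^1$ and $\partial f_i/\partial x_k\ge0$ for $i\ne k$, then solutions of $\dot x=f(t,x)$ that are initially ordered componentwise remain ordered.

The total variation distance $d_{TV}$ between two laws is the smallest probability of disagreement in a coupling. It does not increase when the same random map is applied to both laws. Pinsker's inequality bounds it by $\sqrt{\mathrm{KL}/2}$, where KL is the Kullback–Leibler divergence. If $\xi$ is uniform on a cube of side $\ell$, then
$$d_{TV}(\xi,\xi+w)\le\|w\|_1/\ell. \tag{2}$$

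## 3 Problem formulation

### 3.1 Output masks

The masked consensus system of [1] is
$$\dot x=-Ly,\qquad y_i=h_i(t,x_i,\pi_i),\qquad x(0)=x_o. \tag{3}$$
Each $h_i$ is $C^1$ in $(t,x_i)$ and measurable in the parameter vector $\pi_i$. Write $\eta=\mathbf 1^Tx_o/n$ and $Y(t)=\int_0^ty$, so that $x(t)=x_o-LY(t)$.

Locality, property P1 of [1], is built into (3). The other structural properties in [1] are the following.

- **P2:** $h_i(0,\cdot,\pi_i)$ has no fixed point.
- **P4:** $h(0,\cdot,\pi)$ does not map small balls around a point into themselves. This follows from P2.
- **P5:** $h_i$ is strictly increasing in $x_i$.
- **P6:** $|h_i(t,x_i,\pi_i)-x_i|$ decreases to $0$ as $t\to\infty$.

The remaining property P3, indiscernibility, is made quantitative in Section 3.3.

**Definition 1.** A *scheme* consists of masks $h_i$ and independent random parameters $\pi_1,\dots,\pi_n$, whose laws do not depend on $x_o$, such that for each $x_o$ the solution of (3) almost surely exists for all $t\ge0$ and tends to $\eta\mathbf 1$. It is *monotone* if every $h_i$ is nondecreasing in $x_i$.

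The matrix $L$, the functions $h_i$ and the laws of the parameters are public. The values of the parameters are private.

### 3.2 Examples of output masks

**Additive mask.** The mask
$$h_i=x_i+\gamma_ie^{-t},\qquad \gamma_i\text{ uniform on }[\Lambda,2\Lambda], \tag{4}$$
with $\Lambda>0$, gives a monotone scheme satisfying P2 and P4–P6.

**Push.** This mask acts during a single time slot and will serve as a building block. Let $u$ be a smooth function such that $u$ and $u'$ are bounded and
$$d_l\,u'\le 7/8. \tag{5}$$
Let $G$ be a smooth nondecreasing ramp, equal to $0$ near the start of the slot and to $1$ near its end. By (5), $\phi_t(z)=z-d_lG(t)u(z)$ is a diffeomorphism of $\mathbb R$. During the slot, set
$$h_l(t,x_l)=\dot G(t)\,u(\phi_t^{-1}(x_l)),\qquad h_k=0\quad(k\ne l). \tag{6}$$
If the state at the start of the slot is $z$, substitution in (3) shows that
$$y_l(t)=\dot G(t)u(z_l),\qquad x(t)=z-G(t)u(z_l)Le_l.$$
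We say that agent $l$ *pushes* the amount $u(z_l)$. The transmitted signal depends only on this amount. The push lowers $x_l$ by $d_lu(z_l)$ and raises each other $x_k$ by $a_{kl}u(z_l)$.

### 3.3 Private schemes

A *coalition* is a nonempty set $\mathcal C$ of agents that follow (3) and pool their information. Its *visible* and *hidden* sets are
$$\mathcal S=\mathcal C\cup\bigcup_{j\in\mathcal C}\mathcal N_j,\qquad \mathcal H=\{1,\dots,n\}\setminus\mathcal S.$$
Its *view* consists of $(x_{o,j},\pi_j)$ for $j\in\mathcal C$ and of the entire trajectories $y_i(\cdot)$ for $i\in\mathcal S$. Let $\mathcal V_{\mathcal C}=\mathrm{span}\{Le_k:k\in\mathcal H\}$. The next lemma is a version of the unavoidable disclosure studied in [8, 10].

**Lemma 1.** *In every scheme, the view of $\mathcal C$ almost surely determines $x_o$ modulo $\mathcal V_{\mathcal C}$.*

**Proof.** For $j\in\mathcal C$, the view determines $x_j(t)=x_{o,j}-(LY(t))_j$. We have $x_o=x(t)+LY(t)$ and $x(t)-x_j(t)\mathbf 1\to0$. Hence $x_j(t)\mathbf 1+\sum_{i\in\mathcal S}Y_i(t)Le_i$ converges to $x_o$ in $\mathbb R^n/\mathcal V_{\mathcal C}$. ∎

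We ask that almost nothing else be disclosed.

**Definition 2.** Let $\rho>0$. A scheme is *$(\rho,\delta)$-private* if, for every coalition $\mathcal C$ and all $x_o,x_o'\in[-\rho,\rho]^n$ with $x_o'-x_o\in\mathcal V_{\mathcal C}$, the two views are at total variation distance at most $\delta$.

Assumption 1 of [1] says that no closed in-neighborhood contains another. Under it, for all $i\ne j$, the space $\mathcal V_{\{j\}}$ contains a vector with nonzero $i$-th entry. For small $\delta$, Definition 2 then protects every agent from every other single agent.

**Definition 3.** A scheme is *$\epsilon$-stable* on the range $\rho$ if, for each $x_o\in[-\rho,\rho]^n$,
$$\Pr\Big(\sup_{t\ge0}\|x(t)-\eta\mathbf 1\|>\|x_o-\eta\mathbf 1\|+\epsilon\rho\Big)\le\epsilon.$$

The unmasked system is $0$-stable. On a complete graph nothing can be hidden, by Lemma 1, so we exclude this case.

**Assumption A.** The graph is not complete.

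Choose an agent $j$ whose hidden set is nonempty. By strong connectivity there is an edge $k\to i$ with $k$ hidden and $i$ visible, and necessarily $i\in\mathcal N_j$. Until the end of Section 4 we fix such $i,j,k$ and put
$$b=Le_k/a_{ik},\qquad\text{so that}\qquad b\in\mathcal V_{\{j\}},\quad b_i=-1,\quad b_j=0,\quad\mathbf 1^Tb=0. \tag{7}$$

The next result obtains the loss of equilibria from privacy itself, without using P2 or P4–P6.

**Proposition 1.** *Under Assumption A, consider a $(\rho,\delta)$-private scheme with $\delta<1$. There is no nonempty open interval $\mathcal I\subseteq(-\rho,\rho)$ such that, for each $\eta\in\mathcal I$, the point $\eta\mathbf 1$ is almost surely an equilibrium of (3).*

**Proof.** Suppose that $\mathcal I$ exists. For each $t$ and $\eta\in\mathcal I$, the independent variables $h_l(t,\eta,\pi_l)$ are almost surely equal, hence almost surely constant. Taking rational $(t,\eta)$ and using continuity, all masks almost surely coincide on $\mathbb R_+\times\mathcal I$ with one deterministic $C^1$ function $\bar h$.

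Fix $\eta\in\mathcal I$ and a finite time horizon. For small $|s|$, the solution $x^s$ from $\eta\mathbf 1+sb$ stays in $\mathcal I^n$ on this horizon, and is therefore deterministic there. Agent $j$ sees $y_i$ and $\delta<1$, so
$$\bar h(t,x_i^s(t))=\bar h(t,\eta).$$
Put $A(t)=\int_0^t\partial_x\bar h(t',\eta)\,dt'$ and $F(a)=e_i^Te^{-aL}b$. Differentiation at $s=0$ gives $\dot A(t)F(A(t))=0$, hence $\int_0^{A(t)}F=0$. Since $F(0)=-1$ and $A$ is continuous with $A(0)=0$, it follows that $A\equiv0$.

Thus $\partial_x\bar h=0$ on $\mathbb R_+\times\mathcal I$. Every point of $\mathcal I^n$ is then an equilibrium, which contradicts convergence to consensus. ∎

## 4 Privacy-preserving average consensus with monotone masks

**Theorem 1.** *Under Assumption A, there is a constant $c>0$, depending only on $L$, with the following property. For every monotone $(\rho,\delta)$-private scheme there is $\eta\in[-\rho,\rho]$ such that the solution from $x_o=\eta\mathbf 1$ satisfies*
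$$\Pr\Big(\sup_{t\ge0}\|x(t)-\eta\mathbf 1\|>c\rho\Big)\ge c(1-\delta).$$
*Privacy against the single agent $j$ in (7) is enough for this conclusion.*

**Proof.** Let $D=\lceil\|b\|\rceil$ and $W=21D$. After rescaling states and outputs by the same factor, we may assume $\rho=40D$. Set
$$\epsilon=\min\Big\{1,\frac1{500Dd_i\Gamma}\Big\},\qquad g=\Gamma\epsilon,\qquad\text{so that}\qquad5g<\frac1{4Wd_i}. \tag{8}$$
For an integer $|a|\le\rho$, say that level $a$ *holds* if the solution from $a\mathbf 1$ stays within $\epsilon$ of $a\mathbf 1$ for all times. Let $p$ be the largest probability that a level fails. We prove that $p\ge(1-\delta)/(163D)$, which gives the theorem with $c=\epsilon/(163D)$.

*Step 1: the integrated masks are nearly deterministic.* Put $H_l(t,a)=\int_0^th_l(t',a,\pi_l)\,dt'$. Suppose that level $a$ holds. Along the solution from $a\mathbf 1$, monotonicity gives $H_l(t,a-1)\le Y_l(t)\le H_l(t,a+1)$, and (1) gives $|Y_l-Y_{l'}|\le g$. Therefore
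$$H_l(t,a-1)\le H_{l'}(t,a+1)+g\qquad\forall\,l,l',t. \tag{9}$$

All levels hold with probability at least $1-(2\rho+1)p$. By independence and Fubini's theorem, this remains true when $\pi_j$ is replaced by a suitable fixed value $\bar\pi_j$. Let $\bar H$ be the deterministic function $H_j$ for this value. Let $E$ be the event that all levels hold both before and after the replacement. Then $\Pr(E^c)\le2(2\rho+1)p$.

On $E$, for all $l$, all $t$ and all integers $|a|\le\rho-3$,
$$\bar H(t,a-4)-2g\le H_l(t,a)\le\bar H(t,a+4)+2g. \tag{10}$$
For $l\ne j$, this follows from (9) after the replacement. For $l=j$, first compare $H_j$ with $H_i$ using (9) before the replacement, and then compare $H_i$ with $\bar H$.

*Step 2: choice of an initial state.* By monotonicity, $\bar H(t,a')-\bar H(t,a)$ is nonnegative and nondecreasing in $t$ whenever $a'\ge a$. Let $t_*$ be the first time at which
$$\bar H(t,W)-\bar H(t,-W)=\frac1{2d_i},$$
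with $t_*=\infty$ if there is none. If $t_*<\infty$, some integer $a$ with $-W<a\le W$ satisfies
$$\bar H(t,a)-\bar H(t,a-1)\ge\frac1{4Wd_i}\qquad\forall\,t\ge t_*. \tag{11}$$
The reflection $h_l(t,z)\mapsto-h_l(t,-z)$ preserves all hypotheses, so we may assume $a\le0$. If $t_*=\infty$, take $a=0$.

Put $\eta=a+5$ and $x_o=\eta\mathbf 1+11b$. Both $x_o$ and $\eta\mathbf 1$ lie in $[-\rho,\rho]^n$, and they differ by an element of $\mathcal V_{\{j\}}$. The event
$$\mathcal A=\big\{\,|x_j(t)-\eta|\le1\ \text{ and }\ |Y_i(t)-Y_j(t)|\le g\ \text{ for all }t\,\big\}$$
is determined by the view of $j$. Starting from $\eta\mathbf 1$, it has probability at least $1-p$.

*Step 3: starting from $x_o$, the event $\mathcal A\cap E$ has probability zero.* Suppose that it occurs and that $x(t)\to\eta\mathbf 1$. Since $x_i(0)=a-6$, there is a first time $t_1$ with $x_i(t_1)=a-5$. On $[0,t_1]$,
$$x_i\le a-5,\qquad x_j\ge a+4,\qquad x_l\le\eta+11D+1\le W-4\quad\forall\,l.$$
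The last bound follows from Kamke's theorem, by comparison with the solution from $(\eta+11D)\mathbf 1$. By (10), at time $t_1$,
$$Y_i\le\bar H(t_1,a-1)+2g,\qquad Y_i\ge Y_j-g\ge\bar H(t_1,a)-3g,\qquad Y_l\le\bar H(t_1,W)+2g.$$
The first two bounds give
$$\bar H(t_1,a)-\bar H(t_1,a-1)\le5g. \tag{12}$$

On the other hand, $1=x_i(t_1)-x_i(0)=\sum_{l\in\mathcal N_i}a_{il}(Y_l-Y_i)$, so $Y_l\ge Y_i+1/d_i$ for some $l$. The last two bounds then give
$$\bar H(t_1,W)-\bar H(t_1,a)\ge\frac1{d_i}-5g>\frac1{2d_i}.$$
Hence $t_*<t_1$. By (8), inequalities (11) and (12) now contradict each other.

Privacy therefore requires $1-p-2(2\rho+1)p\le\delta$. Since $4\rho+3\le163D$, the claimed bound on $p$ follows. ∎

**Remark 1.** For fixed $\delta\in(0,1)$, the order $\rho$ is attained by (4). Let $x_o'=x_o+Lw$ with $w$ supported on $\mathcal H$, and let $\gamma'=\gamma+w-Lw$. Then $x'=x+e^{-t}Lw$ and $y'=y+e^{-t}w$, so the view is unchanged. This is the kind of invariance used in [5, Lemma 3.1]. By (1) and (2), a choice $\Lambda=O(\rho/\delta)$ gives $(\rho,\delta)$-privacy. Since $e^{-Lt}$ is stochastic, the state stays within $\|L\gamma\|\le\bar d\Lambda$ of the unmasked trajectory.

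## 5 Privacy-preserving average consensus with nonmonotone masks

**Theorem 2.** *Let $L$ be an irreducible, weight-balanced Laplacian and let $\rho,\delta,\epsilon>0$. There is a scheme whose masks are $C^\infty$ in $(t,x_i)$, satisfy P1, P2, P4 and P6, and have the following properties.*

1. *For every $x_o\in\mathbb R^n$ and all values of the parameters, $x(t)\to\eta\mathbf 1$.*
2. *For each $x_o\in[-\rho,\rho]^n$, with probability at least $1-\epsilon$,*
$$\big\|x(t)-\eta\mathbf 1-e^{-t}(x_o-\eta\mathbf 1)\big\|\le\epsilon\qquad\forall\,t\ge0. \tag{13}$$
3. *The scheme is $(\rho,\delta)$-private.*

The idea is to deliver to each agent $i$, many times, a random sign whose mean is nearly an affine function of $(Qx)_i$. The agent pushes a tiny multiple of this sign. Since $LQ=\Pi$, the mean motion points straight at $\eta\mathbf 1$.

**Proof.** Let $N$ be a large integer. Constants in $O(\cdot)$ depend only on $L$ and $\rho$. Set
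$$J=N^4,\quad M=N^{12},\quad K=N^5,\quad\alpha=N^{-3},\quad\beta=N^{-6},\quad\lambda=2^nN^{-9},$$
so that $2^{-n}\lambda\beta=\alpha/M$. Fix a closed directed walk that uses every edge, and let $m$ be its length. Define the decreasing scales
$$P_r=\underline a\,\lambda\,\theta^{\,r-m-1}\quad(1\le r\le m+1),\qquad\theta=\frac{\underline a}{16n\bar d}.$$
All of them are $O(N^{-9})$. Let $\mathrm{sat}$ be the projection onto $[-2\rho,2\rho]$, applied componentwise to vectors. Let $\psi$ be the $1$-periodic sawtooth with $\psi(z)=z$ on $[-\frac12,\frac12)$. Every variable called *fresh* below is an independent component of the parameter vector of the agent that uses it.

*Step 1: the sequence of pushes.* There are $J$ *epochs*, each of duration $-\ln(1-\alpha)$. For each epoch, every agent $l$ has a fresh *offset* $\kappa_l$, uniform on $[-K,K]$. An epoch consists of $M$ *rounds*. A round consists of one *relay* for each target $i=1,\dots,n$. All pushes occupy separate slots, in a fixed order.

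For the relay with target $i$, write the walk as $v_0\to v_1\to\dots\to v_m$ with $v_0=v_m=i$. The relay carries *tokens* $\tau_1,\dots,\tau_{m+1}\in\{\pm1\}$. For $r=1,\dots,m$, with $l=v_r$, the following pushes are made.

- **(a) Dither.** Each $k\in\mathcal N_l$ pushes $\omega P_r/a_{lk}$, with $\omega$ fresh and uniform on $[-\frac12,\frac12]$.
- **(b) Rounding.** Agent $l$ pushes $7P_r\psi(x_l/P_r)/(8d_l)$.
- **(c) Token.** Agent $v_{r-1}$ pushes $\tau_rP_r/(4a_{lv_{r-1}})$.

At the end of the relay, agent $i$ pushes $\lambda\tau_{m+1}$.

The tokens are defined by $\tau_0=1$ and $\tau_{r+1}=\tau_r\sigma_r$, where the sign $\sigma_r$ belongs to agent $l=v_r$. It is fresh and uniform unless $r$ is the last visit of the walk to $l$. At the last visit, it is chosen so that
$$\prod_{r':\,v_{r'}=l}\sigma_{r'}=s_l.$$
Here $s_l=1$ if $U\le\mu_l$ and $s_l=-1$ otherwise, where $U$ is fresh and uniform on $[-1,1]$ and
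$$\mu_l=\tfrac12\exp\big(\beta\,(Q_{il}\,\mathrm{sat}(\hat x_l)+\kappa_l)\big). \tag{14}$$
The number $\hat x_l$ is the multiple of $P_r$ nearest to $x_l$ when $l$ is about to push $\tau_{r+1}$. For large $N$ we have $\mu_l\in[\frac14,\frac34]$. The sign $s_l$ has conditional mean $\mu_l$, and $\tau_{m+1}=\prod_ls_l$.

After the last epoch, each agent $l$ makes a *closing push* $\xi_l$, fresh and uniform on $[-N^{-1/3},N^{-1/3}]$. Let $x^f$ be the resulting state.

*Step 2: realization by masks.* We must check that an agent can read the token from its own state. After (b), $x_{v_r}$ is within $P_r/16$ of $P_r\mathbb Z$. Push (c) adds $\tau_rP_r/4$ to it. At most $n$ further pushes occur before $v_r$ pushes $\tau_{r+1}$, each of size at most $P_{r+1}/\underline a$. Together they move $x_{v_r}$ by at most $n\bar dP_{r+1}/\underline a=P_r/16$. At that moment, therefore,
$$x_{v_r}\in I_{q,\tau_r}:=P_r\big[q+\tfrac{\tau_r}4-\tfrac18,\ q+\tfrac{\tau_r}4+\tfrac18\big]\qquad\text{for some }q\in\mathbb Z.$$

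These intervals are separated by gaps of length $P_r/4$. Given the parameters of $v_r$, the required push is constant on each interval and has size at most $P_{r+1}/\underline a$. Interpolate smoothly across the gaps, with slope at most $16\theta/\underline a=1/(n\bar d)$ in absolute value. The resulting function satisfies (5). The dithers, the first token and the closing pushes use constant functions $u$.

In (b), replace $\psi$ by its convolution $\tilde\psi$ with an even mollifier supported in $[-N^{-17},N^{-17}]$. Then $\tilde\psi'\le1$, so (5) holds. Moreover $\tilde\psi=\psi$ except within $N^{-17}$ of the half-integers. The effect of this replacement is bounded in Step 4.

Let $\hat h_l$ be the concatenation of the masks (6), set to zero after the closing pushes. There are finitely many pushes, all uniformly bounded. Hence there is $B$ such that they keep the state in $[-B,B]^n$ whenever $\|x_o\|\le\rho$. Let $\chi$ be smooth and bounded, with $0\le\chi'\le1$ and $\chi(z)=z$ on $[-B,B]$. Let $G_*$ be a ramp from $0$ to $1$ in a final slot, which ends at time $T$. Define
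$$h_l(t,x_l,\pi_l)=x_l-(1-G_*(t))\chi(x_l)+\hat h_l(t,x_l,\pi_l)+\gamma_0e^{-t}. \tag{15}$$

The last term is public and common to all agents, so it does not affect the state. For $\|x_o\|\le\rho$, the system executes the pushes and then follows $\dot x=-G_*(t)Lx$.

The two middle terms of (15) vanish for $t\ge T$, and their time derivatives are bounded uniformly in $(t,x_l,\pi_l)$. For large $\gamma_0$, the difference $h_l-x_l$ thus decreases strictly to $0$. This gives P2, P4 and P6. The masks are globally Lipschitz in $x_l$, the sum $\mathbf 1^Tx$ is conserved, and $\dot x=-Lx$ for $t\ge T$. This proves property 1.

*Step 3: the trajectory of an auxiliary process.* From now on $\|x_o\|\le\rho$. We distinguish three processes.

- The *actual* process is (3) with the masks (15).
- The *sawtooth* process makes the pushes of Step 1, with $\psi$ unsmoothed.
- The *frozen* process is the sawtooth process with $\hat x_l$ in (14) replaced by $x_l^\nu$, where $x^\nu$ is the state at the start of the current epoch $\nu\in\{0,\dots,J-1\}$.

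In each of them, the *record* is the chronological list of offsets and pushed amounts. Together with $x_o$, it determines $x(\cdot)$ and $y(\cdot)$, in the same way for all three. We write $x^J$ for the state after the last epoch.

Consider one round of the frozen process, conditionally on the preceding record. The dithers have mean zero. So do the rounding pushes, because a dither makes $\psi(x_l/P_r)$ uniform. The tokens $\tau_1,\dots,\tau_m$ have mean zero, because $\sigma_0$ is uniform and independent of $\sigma_1,\dots,\sigma_{m-1}$. Finally, the $s_l$ are independent, so for target $i$
$$\mathbb E\,\tau_{m+1}=2^{-n}\exp\big(\beta(Q\,\mathrm{sat}(x^\nu))_i+\beta\mathbf 1^T\kappa\big).$$
Since $L\mathbf 1=0$, $LQ=\Pi$ and $\beta K=1/N$, the conditional mean of the state increment over the round is
$$-2^{-n}\lambda e^{\beta\mathbf 1^T\kappa}L\big(\mathbf 1+\beta Q\,\mathrm{sat}(x^\nu)+O(\beta^2)\big)=-\frac\alpha M\big(\Pi\,\mathrm{sat}(x^\nu)+O(N^{-1})\big). \tag{16}$$

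Within a round the state moves by $O(N^{-9})$. The accumulated deviations from (16) therefore form a martingale $R$ with increments $O(N^{-9})$. For every fixed time $t$ in epoch $\nu$, it follows that
$$\mathbb E\|x(t)-x^\nu\|^2=O(\alpha^2+MN^{-18})=O(N^{-6}). \tag{17}$$
There are $JM=N^{16}$ rounds, so the final value of $R$ has second moment $O(N^{-2})$. By Doob's inequality, the event $\mathcal G=\{\max\|R\|\le N^{-2/3}\}$ has probability $1-O(N^{-2/3})$.

Let $R^\nu$ be the value of $R$ after $\nu$ epochs, and put
$$z^\nu=x^\nu-\eta\mathbf 1-(1-\alpha)^\nu(x_o-\eta\mathbf 1)-R^\nu.$$
As long as $\|x^\nu\|\le2\rho$, (16) gives
$$z^{\nu+1}=(1-\alpha)z^\nu-\alpha R^\nu+O(\alpha/N),\qquad z^0=0.$$
On $\mathcal G$ and for large $N$, induction yields $\|z^\nu\|\le N^{-2/3}+O(N^{-1})$ and $\|x^\nu\|\le2\rho$ for all $\nu\le J$. Since $(1-\alpha)^J\le e^{-N}$, we also have
$$\|x^J-\eta\mathbf 1\|=O(N^{-2/3})\qquad\text{on }\mathcal G. \tag{18}$$

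On $\mathcal G$, the state moves by $O(N^{-2/3})$ within any epoch. The closing pushes move it by $O(N^{-1/3})$, and afterwards $\|x-\eta\mathbf 1\|$ does not increase. At the start of epoch $\nu$ we have $e^{-t}=(1-\alpha)^\nu$. Hence on $\mathcal G$ the left side of (13) is $O(N^{-1/3})$ for all $t$.

*Step 4: the three processes are close.* In the frozen and sawtooth records, each entry has the same conditional law given the earlier entries, except for the tokens pushed at last visits. Such a token equals $s_l$ times a sign determined by the earlier entries. By (14), the two conditional means of $s_l$ differ by $O(\beta|\hat x_l-x_l^\nu|)$. Moreover, $\hat x_l$ is within $O(N^{-9})$ of the current value of $x_l$.

The KL divergence between signs with means $\mu,\mu'\in[\frac14,\frac34]$ is at most $(\mu-\mu')^2/(1-\mu'^2)\le3(\mu-\mu')^2$. By the chain rule and (17),
$$\mathrm{KL}(\text{frozen}\,\|\,\text{sawtooth})=O(JM\beta^2N^{-6})=O(N^{-2}).$$
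By Pinsker's inequality, the two records are at distance $O(N^{-1})$.

Now run the sawtooth and actual processes with the same parameters. They coincide unless, at some rounding of the sawtooth process, $x_l/P_r$ is within $N^{-17}$ of a half-integer. Because of the dithers, this has probability $O(JM\,N^{-17})=O(N^{-1})$. Together with Step 3, this proves property 2 for large $N$.

*Step 5: privacy of one frozen epoch.* Fix a coalition $\mathcal C$. Call an entry of the record *visible* if it is an offset or a push of an agent in $\mathcal S$. Let $w$ be supported on $\mathcal H$, and suppose that $x$ and $x+Lw$ both lie in $[-2\rho,2\rho]^n$. We claim that the visible entries of frozen epochs started from these two states are at distance $O(1/K)$.

First fix $\kappa$, and consider a relay with target $i$. The probability of the token sequence $(\tau_1,\dots,\tau_{m+1})$ is
$$2^{-m-1}\prod_{l=1}^n\Big(1+\mu_l\prod_{r:\,v_r=l}\tau_r\tau_{r+1}\Big)=2^{-m-1}\sum_{A\subseteq\{1,\dots,n\}}\Big(\prod_{l\in A}\mu_l\Big)\prod_{r:\,v_r\in A}\tau_r\tau_{r+1}.$$
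In the term indexed by $A$, the token $\tau_r$ with $1\le r\le m$ has an odd exponent exactly when one of $v_{r-1},v_r$ lies in $A$ and the other does not. The token $\tau_{m+1}$ has an odd exponent exactly when $i\in A$.

Sum over the tokens pushed by hidden agents. Since the walk uses every edge, a term survives only if both of the following hold:

- (i) for each $k\in\mathcal H$, the support of $Le_k$, which consists of $k$ and its out-neighbors, lies inside $A$ or is disjoint from $A$;
- (ii) $i\notin A\cap\mathcal H$.

The coefficient $\prod_{l\in A}\mu_l$ depends on $(x,\kappa)$ only through $\sum_{l\in A}(Q_{il}x_l+\kappa_l)$. Apply the shift
$$(x,\kappa)\mapsto(x+Lw,\ \kappa+w/n). \tag{19}$$
By (i), this sum changes by
$$\sum_{k\in A\cap\mathcal H}w_k\big((QL)_{ik}+1/n\big).$$
By (ii), every $k$ here differs from $i$, so $(QL)_{ik}=-1/n$ and the change is zero. Given $(x,\kappa)$, the tokens of different relays are independent. The joint law of all visible tokens of the epoch is therefore invariant under (19).

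Next condition on $\kappa$ and on all tokens of the epoch. In the frozen process, the dithers remain independent and uniform. Consider the remaining visible entries in chronological order.

- A visible dither is uniform and independent of the earlier entries.
- Suppose that a visible agent $l$ rounds and has a hidden in-neighbor. The dither just made by that neighbor has affected no earlier visible entry. It makes the rounding push uniform on a fixed interval and independent of those entries.
- Suppose that $l$ has no hidden in-neighbor. Then its state is determined by its value at the start of the epoch and by the earlier visible pushes. The starting value is unchanged by (19), because $(Lw)_l=0$.

The conditional law of these entries thus depends only on the visible tokens, and in the same way for both starting states. The visible offsets are also unchanged by (19). Hence the law of all visible entries, given $(x,\kappa)$, is invariant under (19).

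It remains to average over $\kappa$. By (2) and (1), the distance is at most $\|w\|_1/(2nK)\le2\Gamma\rho/K$, as claimed.

*Step 6: privacy of the whole run.* Let $x_o,x_o'$ be as in Definition 2. Couple the two frozen processes epoch by epoch. While their visible entries agree, their states differ by $Lw$ for some $w$ supported on $\mathcal H$. If in addition both states lie in $[-2\rho,2\rho]^n$, use the coupling given by Step 5 for the next epoch. Otherwise continue independently.

With probability $1-O(J/K)-O(N^{-2/3})$, the event $\mathcal G$ holds in both processes and all visible entries of the $J$ epochs agree. In that case $x'^J=x^J+Lw$, where $w$ is supported on $\mathcal H$ and $\|w\|=O(N^{-2/3})$ by (1) and (18). By (2), the closing pushes can be coupled so that $\xi'=\xi+w$, except with probability $O(N^{-1/3})$. Then the visible closing pushes agree, and so do the states $x^f$.

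Let $Z$ be the list of all visible entries. We have shown that the laws of $(Z,x^f)$ from $x_o$ and $x_o'$ are at distance $O(N^{-1/3})$ in the frozen process. By Step 4, the same holds in the sawtooth process.

In the sawtooth process, the view can be generated from $(Z,x^f)$ and the initial states of $\mathcal C$, which are equal in the two runs. Indeed, $Z$ gives the visible outputs during the pushes, and $x^f$ gives all later outputs. For $j\in\mathcal C$, all pushes of $j$ and of its in-neighbors are visible. Hence $Z$ gives the offsets, dithers and closing push of $j$, and its signs $\sigma_r$ and $s_j$. Together with $x_{o,j}$, it also gives the state of $j$ during the pushes, and so every value of $\mu_j$. The only remaining parameters of $j$ are the variables $U$. Given the record, they are independent and uniform on $[-1,\mu_j]$ or $(\mu_j,1]$, according to $s_j$.

The two sawtooth views are therefore at distance $O(N^{-1/3})$. Passing to the actual process adds $O(N^{-1})$, by Step 4. These bounds are uniform in $\mathcal C$, $x_o$ and $x_o'$, so property 3 holds for large $N$. ∎

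**Corollary 1.** *Let Assumption A hold, and fix $\rho>0$ and $\delta\in(0,1)$. Among the $(\rho,\delta)$-private schemes:*

1. *none is $0$-stable;*
2. *a monotone one can be $\epsilon$-stable only if $\epsilon\ge c(1-\delta)$;*
3. *for every $\epsilon>0$, there is an $\epsilon$-stable one that satisfies P1, P2, P4, P6 and $\partial h_i/\partial x_i\ge-\epsilon$ for all $i$.*

**Proof.** The first two statements follow from Proposition 1 and Theorem 1. For the third, apply Theorem 2 with tolerance $\min\{\epsilon,\epsilon\rho\}$. Then lengthen all slots by a large common factor and choose $\gamma_0$ again. The pushes are unchanged, so privacy and $\epsilon$-stability are preserved. The derivative $\partial\hat h_l/\partial x_l$ is divided by that factor, and the rest of (15) is nondecreasing in $x_l$. ∎

**Remark 2.** The monotonicity hypothesis of Theorem 1 therefore cannot be weakened by allowing any fixed negative slope, however small.

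**Remark 3.** A simulation in [1] shows that the spread $\max_ix_i-\min_ix_i$ can grow under masking. When (13) holds, the spread stays within $2\epsilon$ of $e^{-t}$ times its initial value. These estimates concern the states, and the transmitted signals need not be small.

## 6 Conclusions

In the model considered here, output masks cannot provide privacy while keeping the consensus states as equilibria. The size of the resulting instability, however, is governed by monotonicity. Monotone masks need an excursion proportional to the range of the protected data. General masks can approach the least possible disclosure with arbitrarily small overshoot, still using one scalar state and one broadcast signal per agent.

Two questions remain open. Estimate (13) holds with high probability for each initial state, and we do not know whether it can hold surely for all of them. For monotone masks, we do not know whether the factor $1/\delta$ in Remark 1 is necessary.
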